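# Limits of Model Reduction from Random Partial Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is concerned with model reduction when the solution manifold is known only through a prior set and $m$ noiseless linear measurements of each of its elements. Herzet, Héas and Drémeau identified the best worst-case error of an $i$-dimensional subspace as the Kolmogorov width of a "posterior manifold". They bounded it from above when the prior is one degenerate ellipsoid. We prove lower bounds in finite dimension, for a uniformly random observation subspace, a closed convex symmetric prior, and any target manifold that meets the prior scaled by $1/2$.

We first show that the Kolmogorov widths of a random section of the prior are those of its intersection with a ball. This holds up to an absolute constant, a factor two in $i$, and $O(\min(i,m))$ additional measurements. For priors built on nested subspaces, we then show that the optimal subspace gains at most a constant factor over the better of two simple strategies: ignoring the data, or reducing point estimates computed from $m+O(i)$ measurements. For $L$ non-nested ellipsoids and $i\le m$, the largest gain is of order $\min\{\sqrt i,\sqrt{\log(2+L/i)}\}$ when the simple strategies are allowed constant multiples of $i$ and $m$.

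## 1 Introduction

Model reduction for a parametric partial differential equation looks for a low-dimensional subspace that approximates the set $\mathcal M$ of solutions. Herzet, Héas and Drémeau [1] studied the situation where $\mathcal M$ cannot be sampled and only two sources of information are available:

*i)* a *prior manifold* $K=\mathcal M_{\rm prior}$, known to contain $\mathcal M$;

*ii)* the projections of the elements of $\mathcal M$ onto an *observation subspace* $W$.

The largest set compatible with this information is the *posterior manifold*
$$\mathcal M_{\rm post}=K\cap(\mathcal M+W^\perp).$$
Its Kolmogorov width $\kappa_i(\mathcal M_{\rm post})$ is therefore the smallest error that a subspace of dimension $i$ can guarantee [1, Section 3]. The priors used in [1] are intersections of degenerate ellipsoids,
$$K=\bigcap_{l=1}^L\{h:\operatorname{dist}(h,V_l)\le\hat\epsilon_l\},\qquad \hat\epsilon_l>0. \tag{1}$$
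The subspaces $V_l$ are nested when they come from a reduced-basis method. Theorem 1 of [1] bounds $\kappa_i(\mathcal M_{\rm post})$ from above when $L=1$, and the case $L>1$ is examined numerically.

The experiments of [1] compare the posterior approach with two baselines. One reduces the prior alone. The other reduces point estimates of the solutions, such as those of [2, 3]. When $W$ is drawn uniformly at random, point estimates approximate $\mathcal M$ well unless the prior has more degrees of freedom than there are measurements. When $W$ is deliberately misaligned with $\mathcal M$, the posterior approach has a clear advantage. This contrast suggests three questions about a random $W$:

*i)* What is the order of $\kappa_i(\mathcal M_{\rm post})$ for priors that have no description by singular values?

*ii)* Can any method do much better than both baselines when the $V_l$ are nested?

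*iii)* How large can the gain be when they are not nested?

We answer them in Theorems 1, 2 and 3, under the assumptions of Section 3.

The geometric object behind these questions is the random section $K\cap W^\perp$. Its radius, which is its width of order $i=0$, has a large literature. Upper bounds follow from Milman's low $M^*$-estimate, in the forms given in [4, 5], and two-sided estimates go back to [6]. Hinrichs *et al.* [7] treated ellipsoids. Guédon *et al.* [8] recently obtained upper and lower bounds for general convex bodies, and Mourtada [9] described the diameters of low-dimensional sections.

To our knowledge, these works do not estimate the widths of order $i\ge1$. For such widths, a lower bound must hold against approximation subspaces chosen after $W$ has been drawn. We express them through the quantities $\kappa_i(K\cap rB)$, where $B$ is the unit ball. For ellipsoids, these localized widths appear in the work of Wei and Wainwright on testing [10].

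Section 2 fixes the notation, and Section 3 describes the setup and the baselines. The results are stated and discussed in Section 4 and proved in Sections 5 and 6. Three technical arguments are deferred to Appendix A.

## 2 Notational Conventions

We work in $\mathbb R^N$, with Euclidean norm $\|\cdot\|$ and unit ball $B$. The orthogonal projector onto a subspace $S$ is $P_S$. For a nonempty set $X$, we let
$$\kappa_i(X)=\inf_{\dim S\le i}\ \sup_{x\in X}\operatorname{dist}(x,S),\qquad \operatorname{rad}(X)=\kappa_0(X).$$
These quantities may be infinite, and $X\cap\infty B$ means $X$. The Gaussian width of a compact set $T$ is $w(T)=\mathbb E\max_{x\in T}\langle g,x\rangle$. Gaussian vectors and matrices have independent standard entries unless stated otherwise.

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. In a subscript, $C$ is an integer. No constant depends on $N$.

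## 3 Worst-case Performance and Two Baselines

### 3.1 The Unobserved Part of the Prior

Throughout, the prior $K$ is a fixed nonempty closed convex set with $K=-K$. This covers (1). Let $g_1,g_2,\dots$ be independent Gaussian vectors, and set
$$W_m=\operatorname{span}(g_1,\dots,g_m),\qquad K_m=K\cap W_m^\perp,\qquad r_m=\operatorname{rad}(K_m),$$
with $K_0=K$. For $m\le N$, the subspace $W_m$ is uniformly distributed, as in Setup 1 of [1]. The notation $\mathcal M_{\rm post}$ always refers to $W=W_m$.

We call a target $\mathcal M\subseteq K$ *admissible* if it has at least one point in $\frac12K$. Some condition of this kind is needed for a lower bound valid for all targets. Indeed, if $K=B$ and $\mathcal M$ consists of unit vectors of $W_m$, then $\mathcal M_{\rm post}=\mathcal M$.

**Lemma 1.** *For every admissible $\mathcal M$ and all $i,k\ge0$,*
$$\kappa_i(\mathcal M_{\rm post})\ge\max\{\kappa_i(\mathcal M),\tfrac12\kappa_i(K_m)\},\qquad \kappa_{k+i}(\mathcal M_{\rm post})\le\kappa_k(\mathcal M)+2\kappa_i(K_m).$$

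*Proof:* Let $h\in\mathcal M\cap\frac12K$. Each $x\in K_m$ is the difference of the points $h\pm x/2$, which belong to $\mathcal M_{\rm post}$. Together with $\mathcal M\subseteq\mathcal M_{\rm post}$, this gives the first inequality. The second follows from $\mathcal M_{\rm post}\subseteq\mathcal M+2K_m$. $\square$

### 3.2 Reduction Based on the Prior or on Point Estimates

The first baseline discards the measurements and guarantees the error $\kappa_i(K)$.

The second uses $n$ measurements. For each $h\in\mathcal M$, it selects any $\hat h\in K$ with the same measurements as $h$. It then takes an optimal $i$-dimensional subspace for the set of these estimates. Two elements of $K$ with the same measurements are at distance at most $2r_n$. The estimates thus have width at most $\kappa_i(\mathcal M)+2r_n$, and the error on every manifold compatible with the data is at most
$$\kappa_i(\mathcal M)+4r_n. \tag{2}$$

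## 4 Theoretical Analysis

Our first result says that, as far as Kolmogorov widths are concerned, random measurements act on the prior like a bound on the norm.

**Theorem 1.** *Let $K\subseteq\mathbb R^N$ be closed, convex and symmetric. Let $i,m\ge1$ and $s\ge\min(i,m)$ be integers. With probability at least $1-e^{-s}$,*
$$c\,\kappa_{2i}\big(K\cap r_{m+Cs}B\big)\ \le\ \kappa_i(K_m)\ \le\ \kappa_i\big(K\cap r_mB\big). \tag{3}$$
*On the same event, every admissible $\mathcal M$ satisfies*
$$\begin{aligned}\kappa_i(\mathcal M_{\rm post})&\ge c\,\big[\kappa_i(\mathcal M)+\kappa_{2i}(K\cap r_{m+Cs}B)\big],\\ \kappa_{2i}(\mathcal M_{\rm post})&\le\kappa_i(\mathcal M)+2\kappa_i(K\cap r_mB).\end{aligned}$$

The upper bound in (3) is immediate, and the content of the theorem is the lower bound. No decay or regularity of the widths is assumed. For $s=i$, the two sides differ by only $Ci$ measurements, however large $m$ is. This matters because $r_m$ can fall abruptly when $m$ passes the dimension of a prior subspace.

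For the priors produced by reduced-basis methods, the factor two in the dimension disappears and the bounds become those of the two baselines.

**Theorem 2.** *Let $K$ be given by (1) with $V_1\subseteq\dots\subseteq V_L$. Let $m\ge1$ and $s\ge i\ge1$. With probability at least $1-e^{-s}$, every admissible $\mathcal M$ satisfies*
$$c\min\{\kappa_i(K),\ \kappa_i(\mathcal M)+r_{m+Cs}\}\ \le\ \kappa_i(\mathcal M_{\rm post})\ \le\ \min\{\kappa_i(K),\ \kappa_i(\mathcal M)+2r_m\}.$$
*The constants do not depend on $L$.*

Take $s=i$ and compare with (2). Any guarantee obtained from $m$ random measurements is matched, up to a constant, either without measurements or by point estimates from $m+Ci$ measurements. The next two examples show that the additional measurements and the randomness are both needed.

**Example 1.** Let $L=1$, $\dim V_1=m+i<N$ and $\mathcal M=\{0\}$, so that $\mathcal M_{\rm post}=K_m$. Then $\kappa_i(K)=r_{m+i-1}=\infty$. Almost surely, $V_1\cap W_m^\perp$ has dimension $i$, and $K_m$ is bounded modulo this subspace. Hence $\kappa_i(K_m)<\infty$. The shift $Cs$ in Theorem 2 therefore cannot be replaced by $i-1$, whatever the value of $c$. When $m>i$, the same holds for Theorem 1. $\square$

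**Example 2.** Let $L=1$ and $V_1=\operatorname{span}(e_1,\dots,e_{m+i})$, but choose $W=\operatorname{span}(e_1,\dots,e_m)$. Then $\kappa_i(K)=\infty$ and $\kappa_i(K\cap W^\perp)\le\hat\epsilon_1$. Add any fixed number of Gaussian measurements. For fixed $t$, their values on $te_{m+1}$ can be cancelled by a vector of $V_1^\perp$ whose norm tends to zero in probability as $N\to\infty$. The radius of the resulting section thus tends to infinity. For a specially aligned $W$, the gain over both baseline guarantees is unbounded. $\square$

Without nestedness a gain is possible for random measurements too, and we can determine its order. Set
$$\Gamma=\Gamma(i,L)=\min\Big\{\sqrt i,\ \sqrt{\log(2+L/i)}\Big\}.$$

**Theorem 3.** *(a) Let $K$ be given by (1), with arbitrary subspaces $V_l$. Let $i,m\ge1$ and $s\ge\min(i,m)$. With probability at least $1-e^{-s}$, every admissible $\mathcal M$ satisfies*
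$$\kappa_i(\mathcal M_{\rm post})\ge c\min\{\Gamma^{-1}\kappa_{256i}(K),\ \kappa_i(\mathcal M)+r_{m+Cs}\}.$$

*(b) For every integer $\Lambda\ge1$ there is a constant $C_\Lambda$ with the following property. For all $1\le i\le m$ and $L\ge1$, there are a dimension $N$ and a prior (1) such that, with probability at least $0.9$,*
$$\kappa_{\Lambda i}(K)\ge1,\qquad r_{\Lambda m}\ge1,\qquad \kappa_i(K_m)\le C_\Lambda/\Gamma.$$

Part (b), with $\mathcal M=\{0\}$, shows that the factor $\Gamma$ in (a) has the right order when $i\le m$. This remains true if the baselines receive any fixed multiple of $i$ and $m$. The gain is bounded as long as $L=O(i)$, and a large gain $\gamma$ requires at least $i\,e^{c\gamma^2}$ ellipsoids.

## 5 Proof of Theorem 1

We assume that $K$ is compact. This restriction is removed in Appendix A.3.

The proof uses a deterministic scale $\rho$ below which the prior is rich enough to cancel the measurements of its own elements. In Section 5.2, we show that either $r_{m+Cs}$ is at most of order $\rho$, or $\kappa_s(K_m)$ is already at least of order $r_{m+Cs}$. In Section 5.3, we show that $K_m$ inherits the widths of $K\cap\rho B$.

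### 5.1 Local Gaussian Widths

For a compact convex set $X$ containing $0$, let $\phi_X(t)=w(X\cap tB)$. This function is bounded and nondecreasing, with $0\le\phi_X(t)\le t\sqrt N$. It is concave, a standard fact (see, e.g., [11]), because
$$\theta(X\cap tB)+(1-\theta)(X\cap t'B)\subseteq X\cap(\theta t+(1-\theta)t')B\qquad(0\le\theta\le1).$$
In particular, $\phi_X$ is continuous and $\phi_X(t)/t$ is nonincreasing.

For $a>0$, let $\rho(X,a)$ be the largest $t\ge0$ such that $\phi_X(t)\ge at$. This inequality holds exactly for $t\le\rho(X,a)$, with equality at $\rho(X,a)$. We fix
$$D=49,\qquad \mu=\sqrt{m+s},\qquad \rho=\rho(K,D\mu).$$

The following consequences of Gordon's min-max theorem are derived in Appendix A.1.

**Lemma 2.** *Let $t,\sigma>0$, let $T\subseteq tB$ be compact and convex with $0\in T$, and let $G$ be a $j\times N$ Gaussian matrix. Each of (a)–(c) holds with probability at least $1-4e^{-\sigma^2/2}$, and (d) holds with probability at least $1-8e^{-\sigma^2/2}$.*

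*(a) If $w(T)\le t(\sqrt j-1-2\sigma)$, then $\operatorname{rad}(T\cap\ker G)<t$.*

*(b) If $y\in\mathbb R^j$ is fixed and $w(T)\ge\sqrt{t^2j+\|y\|^2}+2\sigma t$, then $y\in GT$.*

*(c) If $b\ge0$ and $w(T)\ge t(\sqrt j+b+2\sigma)$, then $GT$ contains the centered ball of radius $tb$.*

*(d) If $b>0$ and $w(T)\ge t(\sqrt{j+1+b^2}+2\sigma)$, then $w(T\cap\ker G)\ge tb/2$.*

### 5.2 Trading Basis Vectors for Measurements

We play two properties against each other. The local Gaussian width of a symmetric convex set nearly stops growing above its Kolmogorov width. That of a random section must keep growing until the radius of the section is approached.

**Lemma 3.** *Let $X$ be compact, convex and symmetric, with $\kappa_s(X)\le\tau$. Then $\phi_X(t)\le5\phi_X(\tau)+4t\sqrt s$ for all $t>0$.*

*Proof:* Let $S$ attain $\kappa_s(X)$ and let $T=X\cap tB$. By the volumetric covering bound, there is a set $U\subseteq T$ of at most $5^s$ points such that $P_ST\subseteq P_SU+\frac12P_ST$. Every $x\in T$ can thus be written
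$$x=u+\tfrac12x'+e,\qquad u\in U,\quad x'\in T,\quad e\perp S.$$
By symmetry and convexity, $e\in\frac52T$. Hence $\|e\|=\operatorname{dist}(e,S)\le\frac52\tau$, and
$$T\subseteq U+\tfrac12T+\tfrac52(X\cap\tau B).$$
Taking Gaussian widths gives $w(T)\le t\sqrt{2s\log5}+\frac12w(T)+\frac52\phi_X(\tau)$, and the claim follows. $\square$

**Lemma 4.** *For every $\beta\ge1$ there are $A\ge1$ and $c_\beta,C_\beta>0$, depending only on $\beta$, with the following property. Let $X$ be compact and convex with $0\in X$, let $G$ be a $j\times N$ Gaussian matrix, and let $X'=X\cap\ker G$. With probability at least $1-C_\beta e^{-c_\beta j}$, for all $\tau>0$,*
$$\phi_{X'}(\tau)\ge2\tau\sqrt j\ \text{ and }\ \operatorname{rad}(X')\ge A\tau\quad\Longrightarrow\quad\phi_{X'}(A\tau)\ge\beta\tau\sqrt j. \tag{4}$$

*Proof:* Set $a=32\beta^2$ and $A=4a\beta$. By enlarging $C_\beta$, we may assume $j\ge64a^2$.

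The first hypothesis of (4) forces $\tau\le\rho(X,2\sqrt j)$, so there is nothing to prove if this number is zero. Otherwise we rescale so that it equals $1$. Then $\phi_X(1)=2\sqrt j$, and only $\tau\le1$ has to be considered.

Lemma 2(d), with $T=X\cap B$, $t=1$, $b=\sqrt j$ and $\sigma=\sqrt j/8$, gives
$$\phi_{X'}(1)\ge\tfrac12\sqrt j \tag{5}$$
with the required probability. We claim that, also with the required probability,
$$\operatorname{rad}(X')<2a\qquad\text{or}\qquad\phi_{X'}(a)\ge\beta\sqrt j. \tag{6}$$
To see this, let $t_0=2a-1$ and distinguish two deterministic cases.

- Suppose that $\phi_X(t_0)\le(t_0-\frac12)\sqrt j$. Lemma 2(a) applies to $X\cap t_0B$ with $2\sigma=\sqrt j/(2t_0)-1\ge\sqrt j/(4t_0)$. It gives $\operatorname{rad}(X')<t_0$.

- Otherwise, concavity gives
$$\phi_X(a)\ge\tfrac12\big(\phi_X(1)+\phi_X(t_0)\big)\ge(a+\tfrac14)\sqrt j.$$
Take $b^2=j/(8a)$ and $\sigma=\sqrt j/(16a)$. Since $\sqrt{j+1+b^2}\le(1+\frac1{8a})\sqrt j$, Lemma 2(d) applies to $X\cap aB$. It gives $\phi_{X'}(a)\ge ab/2=\beta\sqrt j$.

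Now assume (5) and (6), and let $\tau\le1$ satisfy the hypotheses of (4). If $2\beta\tau\le1$, concavity and (5) yield
$$\phi_{X'}(A\tau)\ge\phi_{X'}(2\beta\tau)\ge2\beta\tau\,\phi_{X'}(1)\ge\beta\tau\sqrt j.$$
If $2\beta\tau>1$, then $\operatorname{rad}(X')\ge A\tau>2a$. By (6), $\phi_{X'}(A\tau)\ge\phi_{X'}(a)\ge\beta\sqrt j\ge\beta\tau\sqrt j$. $\square$

We will apply Lemma 4 to the last $j$ measurements only, where $j$ is adapted to the local dimension of $K_m$. This is what makes the number of additional measurements independent of $m$.

**Proposition 1.** *There are absolute constants $A$ and $C_1$ such that, for all $m,s\ge1$, the following holds with probability at least $1-\frac12e^{-s}$. The radius $r=r_{m+C_1s}$ satisfies*
$$r\le A\rho,\qquad\text{or else}\qquad s<m\ \text{ and }\ r\le A\,\kappa_s(K_m).$$

*Proof:* Take $\beta=20D$ and the corresponding $A$ in Lemma 4. For each $j\le m$, we condition on $g_1,\dots,g_{m-j}$ and apply that lemma with $X=K_{m-j}$, so that $X'=K_m$. By a union bound, there is an absolute integer $C_0\ge2$ such that, with probability at least $1-\frac14e^{-s}$,
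$$\text{(4) holds for }X'=K_m\text{ and all integers }j\text{ with }C_0s\le j\le m. \tag{7}$$

Let $C_1=8D^2C_0$, $q=C_1s$ and $\phi=\phi_{K_m}$. Conditionally on $g_1,\dots,g_m$, apply Lemma 2(a) to $K_m\cap tB$ and the next $q$ measurements, with $t>\rho(K_m,\sqrt q/2)$ and $2\sigma=\sqrt q/2-1$. Letting $t$ decrease, we obtain $r\le\rho(K_m,\sqrt q/2)$ with probability at least $1-\frac14e^{-s}$. Equivalently,
$$\phi(r)\ge\tfrac12r\sqrt q. \tag{8}$$

Assume (7), (8) and $r>A\rho$. Set $\tau=r/A$ and $\delta=\phi(\tau)/\tau$. By (8) and concavity, $\delta\ge\sqrt q/2$. Since $\tau>\rho$ and $\phi\le\phi_K$, we also have $\delta<D\mu$. The integer $j=\lfloor\delta^2/(2D^2)\rfloor$ therefore satisfies
$$2s\le C_0s\le j\le(m+s)/2.$$
This implies $s<m$ and $j\le m$. Moreover $2\sqrt j\le\delta\le2D\sqrt j$, and $\operatorname{rad}(K_m)\ge r=A\tau$. Hence (7) gives
$$\phi(r)\ge20D\,\tau\sqrt j\ge10\,\phi(\tau).$$

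If we had $\kappa_s(K_m)\le\tau$, Lemma 3 would give $\phi(r)\le\frac12\phi(r)+4r\sqrt s$, that is, $\phi(r)\le8r\sqrt s$. This contradicts (8), because $q>256s$. Thus $\kappa_s(K_m)>r/A$. $\square$

### 5.3 Cancelling the Measurements

Let $G$ be the matrix with rows $g_1,\dots,g_m$. Fix $0<t\le\rho$ and $T=K\cap tB$, so that $w(T)\ge49t\mu$. By Lemma 2(c) with $\sigma=4\mu$, the set $GT$ contains the ball of radius $40t\mu$, except with probability at most $4e^{-8\mu^2}$.

On this event, take $x\in T$ and set $\eta(x)=\|Gx\|/(40t\mu)$. There is $z\in T$ with $\eta(x)Gz=-Gx$. The point $x'=(x+\eta(x)z)/(1+\eta(x))$ then satisfies
$$x'\in K_m,\qquad x'-x\in2\eta(x)\,T. \tag{9}$$

Such a cancellation is used for a single vector in [7, Proposition 14]; see also [8, Theorem 1.8]. It is not enough for our purpose, since $\|x'-x\|$ may be much larger than the width we want to preserve. We therefore measure the correction in a Euclidean norm adapted to that width.

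The next lemma provides this norm. It is a regularized version of the Kiefer–Wolfowitz theorem [12], of the kind used in Bayesian optimal design, and is proved in Appendix A.2.

**Lemma 5.** *Let $T$ be compact and $n\ge1$, with $\kappa_n(T)>0$. There are a positive definite matrix $J$ and a finitely supported random vector $\xi\in T$, with second-moment matrix $\Sigma$, such that*
$$JT\subseteq B,\qquad \mathbb E\|J\xi\|^2=1,\qquad J\Sigma J\preceq\frac4{3n}I,\qquad \|J\|\le\frac2{\kappa_n(T)}.$$

**Proposition 2.** *For all $i,m,s\ge1$, with probability at least $1-\frac12e^{-s}$,*
$$\kappa_i(K_m)\ge\tfrac17\,\kappa_{2i}(K\cap\rho B).$$

*Proof:* Let $T=K\cap\rho B$. We may assume $\kappa_{2i}(T)>0$. Take $J$ and $\xi$ from Lemma 5 with $n=2i$. They do not depend on $G$.

The function $G\mapsto(\mathbb E_\xi\|G\xi\|^2)^{1/2}$ is $\rho$-Lipschitz for the Frobenius norm, and its mean is at most $\rho\sqrt m$. It is therefore at most $5\rho\mu$, except with probability at most $e^{-8\mu^2}$. So, with probability at least $1-5e^{-8\mu^2}\ge1-\frac12e^{-s}$, the construction (9) is available with $t=\rho$ and gives
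$$\big(\mathbb E_\xi\|J\xi'-J\xi\|^2\big)^{1/2}\le2\big(\mathbb E_\xi\,\eta(\xi)^2\big)^{1/2}\le\tfrac14.$$

Fix such a $G$, and let $S$ be any subspace of dimension at most $i$. Lemma 5 gives
$$\mathbb E_\xi\operatorname{dist}(J\xi,JS)^2=1-\operatorname{tr}(P_{JS}J\Sigma J)\ge1-\frac{4i}{3n}=\frac13.$$
By the triangle inequality in $L^2$, some value $x'\in K_m$ of $\xi'$ satisfies $\operatorname{dist}(Jx',JS)\ge\frac1{\sqrt3}-\frac14>\frac27$. Hence $\operatorname{dist}(x',S)\ge2/(7\|J\|)\ge\kappa_{2i}(T)/7$. $\square$

### 5.4 Combination of the Bounds

Assume the conclusions of Propositions 1 and 2, and let $r=r_{m+C_1s}$.

If $r\le A\rho$, then $K\cap\rho B\supseteq A^{-1}(K\cap rB)$. Proposition 2 gives $\kappa_i(K_m)\ge\kappa_{2i}(K\cap rB)/(7A)$.

Otherwise $s<m$, so the assumption $s\ge\min(i,m)$ gives $s\ge i$. Then
$$\kappa_i(K_m)\ge\kappa_s(K_m)\ge r/A\ge\kappa_{2i}(K\cap rB)/A.$$

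This proves the lower bound in (3). The upper bound follows from $K_m\subseteq K\cap r_mB$, and the statements on $\mathcal M_{\rm post}$ follow from Lemma 1. $\square$

## 6 Proofs of Theorems 2 and 3

### 6.1 Nested Subspaces

The upper bound in Theorem 2 follows from Lemma 1 and $\mathcal M_{\rm post}\subseteq K$. For the lower bound, Lemma 1 shows that it suffices to prove
$$\kappa_i(K_m)\ge c\min\{\kappa_i(K),\,r_{m+C_1s}\}. \tag{10}$$
We may assume that $i<N$ and, by Appendix A.3, that $K$ is compact.

By nestedness, there is a subspace $E$ of dimension $i+1$ contained in every $V_l$ of dimension larger than $i$. For the other indices $l$, we have $\hat\epsilon_l\ge\kappa_i(K)$. Consequently $E\cap\kappa_i(K)B\subseteq K$.

Let $t=\min\{\rho,\kappa_i(K)\}$ and suppose $t>0$. By [13, Theorem II.13],
$$\|G|_E\|\le\sqrt m+\sqrt{i+1}+4\mu\le6\mu,$$
except with probability at most $e^{-8\mu^2}$. Assume this bound and the event of (9) for $T=K\cap tB$.

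Given $S$ of dimension at most $i$, choose $x\in E\cap S^\perp$ of norm $t$. Then $x\in T$ and $2\eta(x)\le0.3$. By (9), $\operatorname{dist}(x',S)\ge0.7t$. Thus, with probability at least $1-\frac12e^{-s}$,
$$\kappa_i(K_m)\ge0.7\min\{\rho,\kappa_i(K)\}.$$
This is trivially true when $t=0$. Since $\kappa_s(K_m)\le\kappa_i(K_m)$, either alternative of Proposition 1 now gives (10). $\square$

### 6.2 Upper Bound on the Gain

The next lemma compares Kolmogorov and Gelfand widths. Randomized rounding with a loss $\sqrt{\log L}$ goes back to [14]. The use of a correlation inequality to replace $L$ by $L/i$ follows Gluskin's argument for slabs [15].

**Lemma 6.** *Let $X=\{x:\|Q_lx\|\le1,\ l=1,\dots,L\}$, where the $Q_l$ are linear maps. For $i\ge1$ and every subspace $F$ of codimension at most $i$,*
$$\kappa_{128i}(X)\le C\,\Gamma(i,L)\operatorname{rad}(X\cap F).$$

*Proof:* By Appendix A.3, we may assume that $X$ is compact.

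In a finite-dimensional normed space, a subspace of codimension at most $i$ is the range of a projection of norm at most $1+\sqrt i$ [16]. Apply this to $F$ and the norm with unit ball $X$. Approximating $X$ by the kernel of the projection gives the classical bound $\kappa_i(X)\le(1+\sqrt i)\operatorname{rad}(X\cap F)$.

For the logarithmic bound, let $n=128i$, assume $\kappa_n(X)>0$, and apply Lemma 5 to $X$. Let $P$ be the orthogonal projector onto $\{v:\Sigma^{1/2}v\in F\}$, which has codimension at most $i$. For a Gaussian vector $g$, set $Z=\Sigma^{1/2}Pg$. Then $Z\in F$, and the covariance of $Z$ is at most $\Sigma$.

The eigenvalues $a_k$ of the covariance of $JZ$ satisfy
$$0\le a_k\le\frac4{3n},\qquad \frac12\le1-\frac{4i}{3n}\le\sum_ka_k\le1.$$
In particular $\sum a_k^2\le1/(96i)$. The inequality of Laurent and Massart [17, Lemma 1] states that
$$\mathbb P\Big(\|JZ\|^2\le\sum a_k-2\big(u\textstyle\sum a_k^2\big)^{1/2}\Big)\le e^{-u}.$$
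With $u=3i/2$, it gives $\mathbb P(\|JZ\|\le\frac12)\le e^{-3i/2}$.

On the other hand, $\mathbb E\|Q_lZ\|^2\le\mathbb E\|Q_l\xi\|^2\le1$, which implies $\mathbb E\exp(\|Q_lZ\|^2/4)\le\sqrt2$. With $\gamma^2=4\log(6+3L/i)$, Markov's inequality gives
$$\mathbb P(\|Q_lZ\|>\gamma)\le\min\{\tfrac12,\tfrac i{2L}\},\qquad\text{hence}\qquad\mathbb P(\|Q_lZ\|\le\gamma)\ge e^{-i/L}.$$
The centered Gaussian measure of an intersection of symmetric convex sets is at least the product of their measures [18]. Therefore $\mathbb P(Z\in\gamma X)\ge e^{-i}>e^{-3i/2}$.

Some $z\in F\cap\gamma X$ thus satisfies $\|Jz\|>\frac12$, and so $\|z\|\ge\kappa_n(X)/4$. This gives $\kappa_n(X)\le4\gamma\operatorname{rad}(X\cap F)$. $\square$

*Proof of Theorem 3(a):* Let $r\in[0,\infty]$ and $\dim S\le2i$. By Lemma 6 with $F=S^\perp$ and $2i$ in place of $i$,
$$\sup_{x\in K\cap rB}\operatorname{dist}(x,S)\ge\min\{r,\operatorname{rad}(K\cap S^\perp)\}\ge\min\{r,\ c\,\Gamma^{-1}\kappa_{256i}(K)\}.$$
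The same lower bound therefore holds for $\kappa_{2i}(K\cap rB)$. We insert it in Theorem 1. $\square$

### 6.3 A Prior Attaining the Gain

We prove Theorem 3(b). Since constraints may be repeated, it suffices to use at most $L$ of them. If $L<4\Lambda i$, then $\Gamma$ is bounded in terms of $\Lambda$, and $K=B$ works for large $N$. Assume $L\ge4\Lambda i$, and set
$$k=\min\Big\{i,\Big\lfloor\log_2\frac L{2\Lambda i}\Big\rfloor\Big\},\qquad d=\Big\lceil\frac{2\Lambda i}k\Big\rceil,\qquad n=dk,\qquad\epsilon=\sqrt{d/k}.$$
Then $k\ge1$, $\Gamma\le C_\Lambda\sqrt k$ and $2\Lambda i\le n\le3\Lambda i$.

**Construction.** Let $\Pi\subseteq\mathbb R^n$ be the product of $d$ copies of the unit ball of $\ell_1^k$. Its elements satisfy $\|x\|\le\sqrt d$ and $\|x\|_1\le d=\epsilon\sqrt n$.

By Kashin's theorem [19], there is a subspace $F\subseteq\mathbb R^n$ of codimension $i$ on which $\|x\|\le C'_\Lambda n^{-1/2}\|x\|_1$. Let $\Theta$ be an $i\times n$ matrix with orthonormal rows and kernel $F$. If $x\in\Pi$ and $\|\Theta x\|\le2\epsilon$, then $\|P_Fx\|_1\le3\epsilon\sqrt n$. Hence
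$$x\in\Pi,\ \ \|\Theta x\|\le2\epsilon\quad\Longrightarrow\quad\|x\|\le(3C'_\Lambda+2)\epsilon. \tag{11}$$

In $\mathbb R^i\times\mathbb R^n\times\mathbb R^{N'}$, define
$$V=\{(R\Theta x,x,0):x\in\mathbb R^n\},\qquad K=\{h=(y,x,z):\ x\in\Pi,\ \operatorname{dist}(h,V)\le\epsilon\}.$$
We will choose $N'$ first and then $R\ge\sqrt{nd}$.

The polytope $\Pi$ is an intersection of $d2^{k-1}$ symmetric slabs. Each slab bounds the distance to a hyperplane. So $K$ has the form (1), with $1+d2^{k-1}\le2\Lambda i\,2^k\le L$ constraints.

**Width of the prior.** The projection of $K$ onto the $x$-coordinates is $\Pi$. A uniformly chosen vertex of $\Pi$ has second-moment matrix $I/k$. Averaging squared distances over the vertices gives
$$\kappa_{\Lambda i}(K)^2\ge\kappa_{\Lambda i}(\Pi)^2\ge(n-\Lambda i)/k\ge d/2.$$

**Radius after $\Lambda m$ measurements.** Write the measurement matrix in blocks $[G_y,G_x,G_z]$. Take $y=\sqrt d\,e_1$ and $x=\Theta^Ty/R$. Then $\|x\|_1\le1$, so $x\in\Pi$, and $(y,x,0)\in V$.

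For $N'\ge\Lambda m$, the equation $G_zz=-G_yy-G_xx$ almost surely has a solution with
$$\|z\|\le\big(\sqrt d\,\|G_y\|+\|G_x\|\big)/\sigma_{\min}(G_z).$$
This bound does not involve $R$, and it tends to zero in probability as $N'\to\infty$. Fix $N'$ so that it is at most $\epsilon$ with probability at least $0.95$. On that event, $(y,x,z)\in K_{\Lambda m}$ and $r_{\Lambda m}\ge\sqrt d$.

**Width after $m$ measurements.** Now keep only the first $m$ rows. Since $m\ge i$, the block $G_y$ is almost surely injective. Every $(y,x,z)\in K_m$ then satisfies
$$\|y\|\le Y:=\big(\sqrt d\,\|G_x\|+\epsilon\|G_z\|\big)/\sigma_{\min}(G_y),$$
where $Y$ is finite and does not involve $R$.

By the definition of $K$, there is $\tilde x$ with $\|x-\tilde x\|\le\epsilon$ and $\|y-R\Theta\tilde x\|\le\epsilon$. Hence $\|\Theta x\|\le\epsilon+(Y+\epsilon)/R$. Fix $R$ so that this is at most $2\epsilon$ with probability at least $0.95$. Approximating by the space of $y$-coordinates and using (11), we get
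$$\kappa_i(K_m)\le(3C'_\Lambda+3)\sqrt{d/k}.$$

Dividing $K$ by $\sqrt{d/2}$ gives the three inequalities of Theorem 3(b). $\square$

## 7 Conclusions

We have bounded from below the best worst-case performance of model reduction from random partial observations, for symmetric convex priors and admissible targets. The widths of the posterior manifold are governed by those of the target and those of the prior truncated at the radius of a random section.

For nested prior subspaces, the posterior approach of [1] can save at most $O(i)$ measurements and a constant factor over the better of its two baselines. A saving of order $i$ does occur. Without nestedness, and for $i\le m$, the largest gain is of order $\min\{\sqrt i,\sqrt{\log(2+L/i)}\}$, up to constant multiples of $i$ and $m$.

These statements concern guarantees over all manifolds compatible with the data, and the error on a particular target may be smaller. Our constants are large, so the results make no numerical prediction at the sizes simulated in [1]. Non-symmetric priors and structured random measurements, such as point evaluations, are not covered.

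## Appendix A. Technical Details

### A.1 Proof of Lemma 2

We use Gordon's theorem [5] in the form of [20, Theorem II.1(i)]. For compact sets $U,V$, a continuous function $\psi$, a Gaussian matrix $H$, independent Gaussian vectors $g,g'$ and any real $\alpha$,
$$\mathbb P\Big(\min_{u\in U}\max_{v\in V}\,[\langle v,Hu\rangle+\psi(u,v)]<\alpha\Big)\le2\,\mathbb P(\Psi\le\alpha),$$
where
$$\Psi=\min_{u\in U}\max_{v\in V}\,\big[\|u\|\langle g,v\rangle+\|v\|\langle g',u\rangle+\psi(u,v)\big].$$
We also use Gaussian concentration: a $t$-Lipschitz function deviates from its mean by $\sigma t$ or more, in a given direction, with probability at most $e^{-\sigma^2/2}$. Write $h_T(g)=\max_{x\in T}\langle g,x\rangle$, which is $t$-Lipschitz.

(a) Take $H=G$, $U=\{x\in T:\|x\|=t\}$, $V$ the unit sphere of $\mathbb R^j$, and $\psi=0$. We may assume that $U$ is nonempty. Then $\Psi\ge t\|g\|-h_T(-g')$. Except with probability at most $2e^{-\sigma^2/2}$, this exceeds $\alpha=t(\mathbb E\|g\|-\sqrt j+1)>0$. So $U$ misses $\ker G$ with the stated probability.

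(b) Take $H=G^T$, $U$ the unit sphere of $\mathbb R^j$, $V=T$ and $\psi=-\langle u,y\rangle$. By separation, the min-max on the left is nonnegative exactly when $y\in GT$. Since $0\le\|v\|\le t$ on $T$,
$$\Psi\ge h_T(g)-\max\{\|y\|,\|tg'-y\|\}.$$
We have $\mathbb E\|tg'-y\|\le\sqrt{t^2j+\|y\|^2}$. Hence $\Psi>0$, except with probability at most $2e^{-\sigma^2/2}$.

(c) Take the same sets with $\psi=0$ and $\alpha=tb$, and use $\Psi\ge h_T(g)-t\|g'\|$.

(d) Append an independent Gaussian row $g$ to $G$, and apply (b) with $y=tb\,e_{j+1}$. This gives $h_{T\cap\ker G}(g)\ge tb$, except with probability at most $4e^{-\sigma^2/2}$. For any $G$ such that $w(T\cap\ker G)<tb/2$, Markov's inequality shows that this fails with conditional probability at least $1/2$. The set of such $G$ therefore has probability at most $8e^{-\sigma^2/2}$. $\square$

### A.2 Proof of Lemma 5

For $\lambda>0$, let $\Sigma_\lambda$ maximize $\log\det(\Sigma+\lambda I)$ over the compact convex set $\operatorname{conv}\{xx^T:x\in T\}$. The maximizer is unique by strict concavity, and therefore depends continuously on $\lambda$. Set
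$$\nu(\lambda)=\operatorname{tr}\big(\Sigma_\lambda(\Sigma_\lambda+\lambda I)^{-1}\big).$$
Differentiating in the direction $xx^T-\Sigma_\lambda$ gives
$$\langle(\Sigma_\lambda+\lambda I)^{-1}x,x\rangle\le\nu(\lambda)\qquad\text{for all }x\in T. \tag{12}$$

Suppose that $\nu(\lambda)\le3n/4$. Then the $(n+1)$-th largest eigenvalue of $\Sigma_\lambda$ is at most $3\lambda$. Approximating $T$ by the first $n$ eigenvectors and using (12), we obtain
$$\kappa_n(T)^2\le4\lambda\,\nu(\lambda). \tag{13}$$
Since $\kappa_n(T)>0$, it follows that $\nu(\lambda)>3n/4$ for small $\lambda$. Moreover $\nu(\lambda)\to0$ as $\lambda\to\infty$. We can thus choose $\lambda$ with $\nu(\lambda)=3n/4$.

Let $\xi$ be a finitely supported random vector in $T$ with second-moment matrix $\Sigma=\Sigma_\lambda$, and set
$$J=\nu(\lambda)^{-1/2}(\Sigma+\lambda I)^{-1/2}.$$
The first property in the lemma is (12). The second and third follow from the definition and the value of $\nu(\lambda)$. The fourth follows from (13). $\square$

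### A.3 Unbounded Priors

For any set $X$ containing $0$, the widths $\kappa_i(X\cap RB)$ increase to $\kappa_i(X)$ as $R\to\infty$. To see this, take a convergent subsequence of the projectors onto optimal subspaces and pass to the limit at each point of $X$.

Replacing $K$ by $K\cap RB$ replaces each $r_n$ by $\min(r_n,R)$. It also preserves the form (1) and nestedness, since it adds one constraint whose subspace is $\{0\}$.

Suppose that (3) or (10) holds for each $K\cap RB$, $R\in\mathbb N$, with probability at least $1-e^{-s}$. By the reverse Fatou lemma, it holds for infinitely many $R$ with at least the same probability. Passing to the limit gives it for $K$.

The same truncation applies in Lemma 6. There $L$ becomes $L+1$, which affects only the absolute constant.
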